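\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage[margin=1.1in]{geometry}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{pro}{Proposition}
\newtheorem{cor}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Fb}{\bar F}

\begin{document}

\title{\Large\bf Threshold Control of a Non-Stationary Inventory-Queue,\\
beyond Poisson Demand and Exponential Charging}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a finite-horizon inventory-queue with parallel servers and lost demand, which models a battery-swapping station. Charging can be paused, but a battery keeps its charger until it is full. Cheng and Yao proved that a threshold control is optimal under Poisson demand, a deterministic price and exponential charging times. We allow any exogenous demand process with finite mean and any bounded non-negative price process, and prove a threshold structure in three cases: exponential charging times, constant charging times, and a single server with any charging-time distribution. In the last two cases the threshold depends on the progress of the batteries being charged. Among continuous distributions there are no further cases: with two or more servers, every non-exponential one violates the structure for some demand and price. For non-exponential phase-type distributions with observed phases, stationary Poisson demand and a piecewise-constant price are enough. In the Erlang case, an arrival can make it optimal to switch off every charger, whether or not batteries may be moved.
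\end{abstract}

\section{Introduction}

We consider a station that holds $N$ batteries and $K\le N$ chargers (servers) over a time horizon $[0,T]$. An arriving vehicle exchanges its depleted battery for a full one. If there is no full battery, the demand is lost at a penalty $\pi$. Each running charger costs $e(t)$ per unit of time, and the station decides when to charge so as to minimize its expected total cost.

Cheng and Yao (2026) \cite{cy} solve this problem for non-stationary Poisson demand, a deterministic price and exponential charging times. Their main theorem \cite[Theorem 1]{cy} says that it is optimal to run all available chargers when the number of depleted batteries is at least a threshold $i_t^{\min}$, and none otherwise. For phase-type charging times they observe a threshold-like pattern numerically, and leave its analysis open.

In practice vehicles come in clusters, prices are uncertain and correlated with traffic, and a charging time is closer to a constant than to an exponential variable. Our goal is to find out how far the threshold structure extends. It turns out that the assumptions on demand and price can be removed almost entirely, and that with one server the charging-time distribution is immaterial. With several servers the structure holds for constant as well as exponential charging times, yet it fails for every Erlang distribution in between.

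\subsubsection*{Related Literature}

Most threshold results for non-exponential service concern stationary single-server models. Stidham and Weber (1989) \cite{sw} prove monotonicity of optimal rates in such queues. Ha (2000) \cite{ha} treats the $M/E_k/1$ make-to-stock queue with lost sales, and Manafzadeh Dizbin and Tan (2020) \cite{dt} obtain phase-dependent thresholds, under an average-cost criterion, when demand and production are Markovian arrival processes. Our single-server result requires neither stationarity nor any Markov structure in the demand or the price. For parallel servers, Bulut and Fadiloglu (2011) \cite{bf} characterize optimal production in the stationary exponential case. Monotone policies for a discrete-time swapping station are studied by Widrick, Nurre and Robbins (2018) \cite{wnr}.

Our positive results build on two known ideas. One is the lattice method of Topkis (1978) \cite{topkis}. It was applied to Markovian networks by Weber and Stidham (1987) \cite{ws} and Glasserman and Yao (1994) \cite{gy}, and to periodic-review lost-sales systems with fixed lead times by Zipkin (2008) \cite{zipkin} and Huh and Janakiraman (2010) \cite{hj}. The last of these is the closest precedent we know for constant charging times. We apply the method to whole sample paths of charging effort, which lets us handle finitely many batteries and chargers under general demand. The other idea is the propagation of convexity through event operators, as in Koole (2006) \cite{koole}. We use it for the exponential case, together with the concavity of $i\wedge K$ exploited in \cite{cy}.

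\subsubsection*{Key Contributions}

We assume that a battery stays on its charger until it is full, although charging may be paused. In \cite{cy} batteries may also be moved. The two models coincide when charging is exponential or $K=N$.

\begin{itemize}
\item For any exogenous demand with finite mean and any bounded non-negative price, we prove the threshold structure when charging times are exponential, when they are constant, and when $K=1$ with any distribution (Theorem \ref{thm:suff}). The first case contains \cite[Theorem 1]{cy}. In the other two, the entire optimal charging schedule is monotone in the number of depleted batteries.

\item For continuous distributions this is the best possible. For all $2\le K\le N$, every continuous non-exponential distribution violates the threshold structure under some demand and price (Theorem \ref{thm:nec}).

\item For phase-type distributions with observed phases and Poisson demand, a single server has one threshold per phase (Corollary \ref{cor:single}). With $K\ge2$ and a non-exponential distribution the structure fails, even at a constant arrival rate (Theorem \ref{thm:ph}). The failure also occurs in the exact model of \cite{cy}: for every such distribution if $K=N$, and for Erlang distributions with every $K\ge2$.
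\end{itemize}

The model and the positive results are in \S\ref{sec:control}, and the converse is in \S\ref{sec:nec}. Phase-type distributions are treated in \S\ref{sec:ph}, and \S\ref{sec:con} concludes. The longer proofs are in the appendices.

\section{Optimal Replenishment Control}
\label{sec:control}

\subsection{Model and Problem Formulation}
\label{sec:model}

Fix $N\ge2$, $1\le K\le N$ and $\pi>0$. An {\it input} consists of a horizon $T$, a filtration $(\mathcal F_t)$ that satisfies the usual conditions with $\mathcal F_0$ trivial, and two processes. The cumulative demand $A(t)$ is adapted, right-continuous, non-decreasing and integer-valued, with $A(0)=0$ and $\E A(T)<\infty$. The price $e(t)$ is progressively measurable, bounded and non-negative. Thus demands may come in batches, $A$ and $e$ may be dependent, and $\mathcal F_t$ may contain forecasts. By a {\it Poisson input} we mean the case studied in \cite{cy}: $A$ is Poisson with rate $\lambda(t)$, and $\lambda,e$ are deterministic, right-continuous, piecewise $C^1$, bounded, and bounded away from zero.

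Each demand that is served creates a {\it job}, namely the depleted battery it leaves behind. Jobs are numbered in order of arrival, beginning with those present at time $0$. They enter free servers in this order and stay there until completed. Job $k$ requires an amount $S_k$ of effort. The requirements are independent of each other and of $\mathcal F_T$, with distribution $F$ on $(0,\infty)$. Write $\Fb=1-F$. A server supplies effort at a controlled rate in $[0,1]$, at a cost of $e(t)$ per unit of effort. The effort $y_k(t)$ that job $k$ has received is its {\it age}, and a job of age $0$ is {\it fresh}. A battery completed at time $t$ can serve a demand at time $t$.

A control $y=(y_k)$ is admissible if it is feasible and non-anticipative. The latter means that it is a measurable function of the input and the requirements, is $(\mathcal F_t)$-adapted for fixed requirements, and does not change on $[0,t]$ if the requirements are altered in a way that is not visible by time $t$. Until \S\ref{sec:ph}, a requirement becomes visible only when the job is completed. When $F$ is a point mass we keep $y_1\ge y_2\ge\cdots$. This loses nothing, since two jobs of equal age can exchange labels.

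An initial state is written $(i,a)$. Here $a=(a_1,\dots,a_m)$ lists the ages of the first $m$ jobs, where $1\le m\le K$ and $\Fb(a_k)>0$, and $S_k$ is conditioned on $S_k>a_k$. The number of jobs is $i\in\{m,\dots,N\}$, and the last $i-m$ of them are fresh. Serving a demand therefore moves the system from $(i,a)$ to $(i+1,a)$. With $a$ fixed, we minimize
\[
J_i(y)=\E\Big[\sum_k\int_0^T e(t)\,dy_k(t)+\pi L(T)\Big],
\]
where $L(t)$ is the number of demands lost by time $t$.

For $b\le m$ and $0<\delta\le T$, call job $b$ {\it $\delta$-active} in $(i,a)$ if some optimal control from this state serves it at full rate until the earliest of time $\delta$, the first demand and the first completion. The set of activation states is
\[
\mathcal I(a,b,\delta)=\{i:\ \text{job $b$ is $\delta$-active in }(i,a)\}.
\]
We say that $(F,K,N)$ has the {\it threshold structure} if, for every input and every $(a,b,\delta)$, this set is empty or has the form $\{i^{\min},\dots,N\}$. In words, one more depleted battery is never a reason to stop a running charger. Since the input is arbitrary, time $0$ represents any decision time.

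\subsection{Bang--Bang Structure under General Inputs}

We start with exponential requirements, for which ages are irrelevant. Let $I(t)$ be the number of jobs present and $u(t)$ the total rate of effort.

\begin{pro}
\label{pro:exp}
Let $F$ be exponential, with its rate normalized to $1$. For every input there are $(\mathcal F_t)$-progressively measurable processes
\[
0\le\Delta_1(t)\le\cdots\le\Delta_N(t)\le\pi
\]
such that an admissible control is optimal if and only if, $dt\times d\mathbb P$-almost everywhere on $\{I(t)\ge1\}$,
\[
u(t)=I(t)\wedge K\ \text{ when }\Delta_{I(t)}(t)>e(t),\qquad
u(t)=0\ \text{ when }\Delta_{I(t)}(t)<e(t).
\]
In particular, let $i_t^{\min}=\min\{i:\Delta_i(t)>e(t)\}$, with $\min\emptyset=N+1$. Then it is optimal to run $I(t)\wedge K$ servers if $I(t)\ge i_t^{\min}$, and none otherwise. \hfill$\Box$
\end{pro}

The threshold is now a stochastic process that responds to the observed demand, prices and forecasts. For a Poisson input it is deterministic, and we recover \cite[Theorem 1]{cy}. A general input has no finite system of HJB (Hamilton--Jacobi--Bellman) equations. The proof in Appendix \ref{app:exp} uniformizes the servers only, so that all the demand between two potential completions acts as a single shift of the state.

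\subsection{Threshold Structure}

Without the memoryless property the state includes the ages, and convexity in $i$ no longer determines the control. We compare whole schedules instead. Below, $\wedge$ and $\vee$ act on each $y_k(t)$ separately, and the two controls face the same input and the same requirements.

\begin{lem}
\label{lem:lattice}
Suppose $K=1$ or $F$ is a point mass. Let $y$ be admissible from $(i,a)$ and $y'$ from $(i',a)$, where $i\le i'$. Then $y\wedge y'$ is admissible from $(i,a)$, $y\vee y'$ is admissible from $(i',a)$, and
\begin{equation}
\label{eq:sub}
J_i(y\wedge y')+J_{i'}(y\vee y')\le J_i(y)+J_{i'}(y').
\end{equation}
\end{lem}

\begin{lem}
\label{lem:exist}
Suppose $K=1$ or $F$ is a point mass. From each state $(i,a)$ there is an optimal control $y^i$ such that every optimal control $y$ from this state satisfies $y\le y^i$ almost surely. \hfill$\Box$
\end{lem}

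Lemma \ref{lem:lattice} gives the faster schedule to the system with more depleted batteries, and the slower one to the other system. The combined energy bill is unchanged. The delicate point is that the loop is closed: slower charging loses demand, and a lost demand brings no job, so the slower schedule might run out of work. Appendix \ref{app:lattice} rules this out using the fact that jobs finish in order, and proves both lemmas.

\begin{theorem}
\label{thm:suff}
$(F,K,N)$ has the threshold structure in each of the following cases:
\begin{itemize}
\item[(a)] $F$ is exponential;
\item[(b)] $F$ is a point mass;
\item[(c)] $K=1$, and $F$ is arbitrary.
\end{itemize}
Moreover, in cases (b) and (c), for every input and $m\le i<N$, almost surely
\begin{equation}
\label{eq:order}
y^i_k(t)\le y^{i+1}_k(t)\qquad\text{for all $k$ and all }t\in[0,T].
\end{equation}
\end{theorem}

\begin{proof}
(a) Let $i\in\mathcal I(a,b,\delta)$ with $i<N$. Given the input, the probability of no completion in $[0,t]$ is at least $\ee^{-Kt}$. Proposition \ref{pro:exp} therefore gives $\Delta_i(t)\ge e(t)$ almost everywhere before $\delta$ and the first demand. Hence $\Delta_{i+1}(t)\ge e(t)$ there too. The control that runs all occupied servers exactly when $\Delta_{I(t)}(t)\ge e(t)$ is optimal, so $i+1\in\mathcal I(a,b,\delta)$.

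(b), (c) Apply \eqref{eq:sub} to $y^i$ and $y^{i+1}$. Each term on the left is at least the corresponding optimal cost, so $y^i\vee y^{i+1}$ is optimal from $(i+1,a)$. Lemma \ref{lem:exist} now gives \eqref{eq:order}. Suppose an optimal control $y$ shows that $i\in\mathcal I(a,b,\delta)$. Then $y^{i+1}\ge y$, so the first completion under $y^{i+1}$ comes no later than under $y$. Before that completion, the first demand and $\delta$, we have $y_b^{i+1}(t)\ge y_b(t)=a_b+t$. Thus $i+1\in\mathcal I(a,b,\delta)$.
\end{proof}

Case (b) can fail if unfinished jobs may be taken off their servers. Let $N=3$, $K=2$ and $S_k\equiv1$. Let the price be $\pi$ on $[0,1/4)$ and $0$ afterwards, and let three demands arrive at each of the times $1/2$ and $7/4$. By the wrap-around rule of McNaughton \cite{mcn}, the second batch can be served in full exactly when the work remaining just after the first is at most $5/2$. Starting from one fresh job, this requires charging throughout $[0,1/4]$, which is worth its cost of $\pi/4$. Starting from two fresh jobs, it can be achieved for free by waiting until $1/4$.

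\section{Necessity of the Conditions}
\label{sec:nec}

We now show that with several servers, any departure of a continuous $F$ from the memoryless property can be turned into a counterexample. Fix $\tau>0$ and put
\begin{equation}
\label{eq:g}
q=\Fb(\tau),\qquad g(s)=\Fb(s+\tau)-q\,\Fb(s).
\end{equation}
Then $g(0)=0$, and $g$ vanishes identically for every $\tau$ if and only if $F$ is exponential.

\begin{lem}
\label{lem:two}
Let the price be zero. Suppose $N$ demands arrive at time $s$, one more arrives at time $s+\tau$ with probability $\varepsilon\in(0,1]$, and there are no others. Start with at most $K$ jobs, and let $r_b$ be the remaining requirement at server $b$, with $r_b=0$ if it is empty. Then running all occupied servers is optimal, even for a controller who knows $s$ and $r$. Given $r$, the expected number of lost demands is
\begin{equation}
\label{eq:U}
U(r)=\sum_{b=1}^K\one_{\{r_b>s\}}
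+\varepsilon\prod_{b=1}^K\big(\one_{\{r_b>s+\tau\}}+q\,\one_{\{r_b\le s\}}\big),
\end{equation}
which is non-decreasing in each $r_b$. \hfill$\Box$
\end{lem}

The proof is in Appendix \ref{app:two}. In the product, an empty server contributes the factor $q$, and a fresh job contributes $q+g(s)$ on average. Extra effort on another fresh job changes that job's factor at rate $g'(s)$. So an arrival {\it lowers} the value of charging whenever $g(s)g'(s)>0$. This must happen somewhere, since $g^2$ starts at zero and does not stay there. The proof below randomizes $s$ so that $F$ need not have a density.

\begin{theorem}
\label{thm:nec}
Let $2\le K\le N$, and let $F$ be continuous and not exponential. Then there are an input and a $\delta>0$ such that a fresh job is $\delta$-active when it is the only job, but not when there is a second fresh job.

Consequently, if $F$ is continuous or a point mass, then $(F,K,N)$ has the threshold structure if and only if $K=1$, or $F$ is exponential, or $F$ is a point mass.
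\end{theorem}

\begin{proof}
The second statement follows from the first and Theorem \ref{thm:suff}. For the first, normalize $\pi=1$, and choose $\tau,s_0>0$ with $g(s_0)\ne0$. This forces $q>0$. The function $g$ is continuous and of bounded variation, so $\int_0^{s_0}g\,dg=g(s_0)^2/2>0$. Approximating the uniform density boundedly, we find a continuous probability density $w$ on $\mathbb R$ that vanishes outside $(0,s_0)$ and satisfies
\[
\int wg\,dg>0 .
\]
Let $\sigma$ have density $w$. Let $N$ demands arrive at $\delta+\sigma$ and one at $\delta+\sigma+\tau$. Take $T=\delta+s_0+\tau$ and the filtration generated by the demand. The price is a constant $e_0$ on $[0,\delta)$ and zero afterwards. Nothing is learned about $\sigma$ before $\delta$, and from $\delta$ onward Lemma \ref{lem:two} applies with $s=\sigma$ and $\varepsilon=1$.

Suppose $i\in\{1,2\}$ fresh jobs are allotted fixed efforts $z_b\le\delta$ before time $\delta$, each stopping early if it is completed. By \eqref{eq:U} the expected loss is
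\[
\Phi_i(z)=\int w(s)\Big[\sum_{b\le i}\Fb(s+z_b)+q^{K-i}\prod_{b\le i}\big(q+g(s+z_b)\big)\Big]ds .
\]
For $G\in\{F,g\}$ and bounded, uniformly continuous $h$, Fubini's theorem gives, as $z_1,z_2\downarrow0$,
\begin{align*}
\int w(s)h(s+z_2)\big[G(s+z_1)-G(s)\big]ds
&=\int\!\!\int_{v-z_1}^{v}w(s)h(s+z_2)\,ds\,dG(v)\\
&=z_1\Big(\int wh\,dG+o(1)\Big).
\end{align*}
With $h=1$, the first equality also shows that $\Phi_1$ is $C^1$. Hence $\Phi_1'(0)=-\rho_1$ and, uniformly on $[0,\delta]^2$,
\[
\Phi_2(z)=\Phi_2(0)-\rho_2(z_1+z_2)+o(\delta),
\qquad\text{where }\ \rho_i=\int w\,dF-q^{K-i}\int w\,(q+g)^{i-1}dg .
\]
We have $\rho_1-\rho_2=q^{K-2}\int wg\,dg>0$, and $\rho_2\ge0$ because $U$ is monotone. Fix $e_0\in(\rho_2,\rho_1)$.

{\it One job.} Until the job is completed, a control follows a deterministic schedule on $[0,\delta]$. If this schedule has total effort $z$, the least attainable cost is $e_0\int_0^z\Fb(v)\,dv+\Phi_1(z)$. This is a $C^1$ function that does not depend on $\delta$, and its derivative at $0$ is $e_0-\rho_1<0$. For small $\delta$ its unique minimizer on $[0,\delta]$ is $z=\delta$. So the job is $\delta$-active.

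{\it Two jobs.} Take any control, and let $z=(z_1,z_2)$ be the efforts it delivers by time $\delta$ if it sees no completion. It can depart from this schedule only if $S_1\wedge S_2\le\delta$, which has probability at most $2F(\delta)=o(1)$. On that event the energy cost changes by at most $2e_0\delta$, and each remaining requirement changes by at most $\delta$. The average of $U(r)$ over $\sigma$ is Lipschitz in $r$, since $w$ is bounded. Therefore the cost of the control is at least
\[
\Phi_2(0)+(e_0-\rho_2)(z_1+z_2)-o(\delta),
\]
with the error uniform over controls. Idling until $\delta$ achieves $\Phi_2(0)$. So any control within $o(\delta)$ of the optimum has $z_1+z_2=o(\delta)$. In particular, for small $\delta$ neither job is $\delta$-active.
\end{proof}

\section{Phase-type Distributions}
\label{sec:ph}

We now adopt the setting of \cite[\S5]{cy}, in which the input is Poisson, $F$ is of phase type, and the phases of the jobs on the servers are observed. A job starts in phase $j$ with probability $\alpha_j$. While it is served, it moves to phase $\ell$ at rate $\nu_{j\ell}$, where $\ell=0$ stands for completion.

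Let $V(t,x)$ be the value function. For a phase-$j$ job in state $x$, let $x^{j\ell}$ be the state after its move to $\ell$, and define its index
\[
R_j(t,x)=\sum_{\ell\ne j}\nu_{j\ell}\,[V(t,x)-V(t,x^{j\ell})] .
\]
Serving this job adds $e(t)-R_j(t,x)$ to the objective in the HJB equation \cite[Proposition 4]{cy}. The same finite-state verification applies when jobs keep their servers. An optimal control thus serves a job on a server if $R_j>e(t)$, and pauses it if $R_j<e(t)$. When jobs may be moved, as in \cite{cy}, this rule holds in all states with at most $K$ jobs.

\subsection{A Single Server}

For $K=1$, write $R_j(t,i)$ for the index when there are $i$ jobs and the one on the server is in phase $j$.

\begin{cor}
\label{cor:single}
Let $K=1$. For every phase-type distribution and Poisson input there are thresholds $i_t^{\min}(j)\in\{1,\dots,N+1\}$ such that it is optimal to serve a phase-$j$ job at time $t$ if and only if $i\ge i_t^{\min}(j)$. For Erlang distributions this policy remains optimal when jobs may be moved, provided that initially only the job on the server can be beyond its first phase.
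\end{cor}

\begin{proof}
Appendix \ref{app:lattice} covers observed phases, so \eqref{eq:order} holds with a phase in place of $a$. Suppose $R_j(t,i)>e(t)\ge R_j(t,i+1)$ for some $t<T$. Replace the price on $[t,t+\delta)$ by a constant $e_0\in(e(t),R_j(t,i))$. On this interval the new value function is within $O(\delta)$ of $V(t,\cdot)$. So for small $\delta$, until the first transition or time $t+\delta$, every optimal control serves from level $i$ and idles from level $i+1$. This contradicts \eqref{eq:order}. Hence $\{i:R_j(t,i)>e(t)\}$ is an upper interval.

For an Erlang distribution with $n$ phases, the total number $P$ of finished phases grows as a Poisson process in total effort, whichever job is served. Given a control that moves jobs, apply the same total effort to one job at a time. This produces $\lfloor P/n\rfloor$ completions, which is at least as many as before. By \eqref{eq:Q} below, the new control loses no more demand and has received at least as many jobs. It therefore has work whenever the original control does, and costs no more.
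\end{proof}

\subsection{Parallel Servers}

The input in Theorem \ref{thm:nec} uses a batch of demands. For phase-type distributions a varying price alone suffices.

\begin{theorem}
\label{thm:ph}
Let $2\le K\le N$, and let $F$ be of phase type and not exponential. Each statement below holds on some time interval $[0,\delta)$, for some Poisson input with a constant arrival rate and a piecewise-constant price.
\begin{itemize}
\item[(i)] There are phases $j,\ell$ with $\alpha_j\alpha_\ell>0$ such that a phase-$j$ job must be served when it is alone, and must be paused once a phase-$\ell$ job joins it.
\item[(ii)] Suppose $\alpha_1=1$, and fix any $k\in\{1,\dots,K-1\}$. With $i\le K$ jobs, all in phase $1$, the unique optimal action is to serve all of them if $i\le k$, and none if $i>k$.
\item[(iii)] In (ii), let $K=N$ and take two phases with $\nu_{10}=2$, $\nu_{12}=\nu_{20}=1$ and $\nu_{21}=0$. Then no job is served in any state with more than $k$ jobs, whatever their phases.
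\end{itemize}
If jobs may be moved, all three statements remain true for $K=N$. Statements (i) and (ii) remain true for Erlang distributions with every $2\le K\le N$. \hfill$\Box$
\end{theorem}

In (ii) the threshold is reversed: the arrival that brings the number of jobs to $k+1$ shuts down the station. Part (iii) concerns the weaker pattern reported in \cite[\S6.3.1]{cy}, where a level $i$ counts as active if some phase composition of positive probability at that level has a running server. In (iii), starting from an empty system, the active levels at each $t\in(0,\delta)$ are exactly $1,\dots,k$. So this pattern is not a general law either. This does not contradict the computations in \cite{cy}, which use other inputs.

The idea of the proof is that a long peak-price period, during which nothing is charged, acts like a batch of demands. At a low arrival rate, a short off-peak period sees almost no demand. Alternating the two reproduces the input of Lemma \ref{lem:two}. The details are in Appendix \ref{app:ph}.

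\section{Conclusions}
\label{sec:con}

When batteries keep their chargers, the threshold structure does not rely on Poisson demand or on a deterministic price. It holds if jobs finish in order, as they do with one server or constant charging times, or if their order is irrelevant, as with exponential times. With several servers, it fails for every other continuous distribution.

We have not classified, for $K\ge2$, the distributions that have atoms but are not point masses. Our counterexamples also do not measure the cost of using a threshold policy where it is not optimal. The experiments in \cite{cy} suggest that this cost may be small under realistic tariffs.

\appendix

\section{Proof of Proposition \ref{pro:exp}}
\label{app:exp}

\begin{proof}
For $v=(v(0),\dots,v(N))$ write $d_i=v(i)-v(i-1)$, and let
\[
\mathcal C=\{v:\ 0\le d_1\le\cdots\le d_N\le\pi\}.
\]
Extend every vector by $v(j)=v(N)+\pi(j-N)$ for $j>N$. If $v\in\mathcal C$, the extension is convex with slopes in $[0,\pi]$. Hence $v(\cdot+n)\in\mathcal C$ for every integer $n\ge0$.

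Let $\kappa_i=i\wedge K$. For a price $c\ge0$ put $H_0=0$ and $H_i=(d_i-c)^+$, and define, for $0\le i\le N$,
\[
(B_cv)(i)=\min_{0\le u\le\kappa_i}\Big\{\frac uK\big(c+v(i-1)\big)+\Big(1-\frac uK\Big)v(i)\Big\}
=v(i)-\frac{\kappa_iH_i}{K}.
\]
The operator $B_c$ is non-expansive in the maximum norm. The differences of $B_cv$ are
\[
d_i'=(d_i\wedge c)+\frac{(K-\kappa_i)H_i+\kappa_{i-1}H_{i-1}}{K}.
\]
If $v\in\mathcal C$, then $H_i$ is non-decreasing in $i$. Therefore $0\le d_i'\le d_i\le\pi$, and
\[
K(d'_{i+1}-d'_i)\ge(2\kappa_i-\kappa_{i+1}-\kappa_{i-1})H_i\ge0 .
\]
Thus $B_c$ preserves $\mathcal C$.

For a progressively measurable vector process $v_t$, let $\Gamma v$ be the optional version of
\begin{align*}
(\Gamma v)_t(i)=\E\Big[\,&\ee^{-K(T-t)}\pi\big(i+A(T)-A(t)-N\big)^+\\
&+\int_t^TK\ee^{-K(s-t)}(B_{e(s)}v_s)\big(i+A(s)-A(t)\big)\,ds\ \Big|\ \mathcal F_t\Big].
\end{align*}
In the norm $\sup_t\E\max_{i\le N}|v_t(i)|$, the map $\Gamma$ is a contraction with modulus $1-\ee^{-KT}$. It maps $\mathcal C$-valued processes to $\mathcal C$-valued processes, because $\mathcal C$ is closed and convex. For each $t$, the iterates started from $v=0$ converge in $L^1$ and almost surely. This yields a progressively measurable, $\mathcal C$-valued process $V$ with $V_t=(\Gamma V)_t$ almost surely for each $t$, and with $0\le V_t(i)\le\pi\E[A(T)-A(t)\mid\mathcal F_t]$. Put $\Delta_i(t)=V_t(i)-V_t(i-1)$ and $\Delta_0=0$.

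Now take any admissible control, with a predictable version of its total rate $u$. Completions have intensity $u(t)$. We may therefore generate them from a Poisson process $\theta_1<\theta_2<\cdots$ of rate $K$, independent of the input, by accepting $\theta_n$ with probability $u(\theta_n)/K$. The expected energy cost is unchanged if it is collected as a charge $e(\theta_n)u(\theta_n)/K$ at each $\theta_n\le T$.

Set $\theta_0=0$. By the fixed-point equation and independence, on $\{\theta_n\le T\}$ the quantity $V_{\theta_n}(I(\theta_n))$ is the conditional mean, given the history at $\theta_n$, of the penalties in $(\theta_n,\theta_{n+1}\wedge T]$ plus
\[
\one_{\{\theta_{n+1}\le T\}}\,\big(B_{e(\theta_{n+1})}V_{\theta_{n+1}}\big)\big(I(\theta_{n+1}-)\big).
\]
At $\theta_{n+1}\le T$, consider the charge plus the value of $V$ after the possible completion. Its mean exceeds the displayed term by $[u(e-\Delta_I)+\kappa_I(\Delta_I-e)^+]/K$, where $I=I(\theta_{n+1}-)$. The bound on $V$ allows us to sum over $n$, which gives
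\[
J_i(y)=V_0(i)+\E\int_0^T\Big[u(t)\big(e(t)-\Delta_{I(t)}(t)\big)
+\kappa_{I(t)}\big(\Delta_{I(t)}(t)-e(t)\big)^+\Big]dt .
\]
The integrand is non-negative, and vanishes exactly under the stated conditions. The threshold control satisfies these conditions because $\Delta_i$ is non-decreasing in $i$.
\end{proof}

\section{Proofs of Lemmas \ref{lem:lattice} and \ref{lem:exist}}
\label{app:lattice}

Let $C(t)$ be the number of completions by time $t$. The number of full batteries is $N-i+C(t)-A(t)+L(t)$, and $L$ is the least non-negative, non-decreasing process that keeps this number non-negative. Let $Q(t)=i+A(t)-L(t)$ be the number of jobs received, including the initial ones. Then
\begin{equation}
\label{eq:Q}
\begin{gathered}
M(t):=\sup_{s\le t}\big(A(s)-C(s)\big),\qquad L(t)=\big(M(t)+i-N\big)^+,\\
Q(t)=A(t)+\min\{i,\ N-M(t)\}.
\end{gathered}
\end{equation}
Put $a_k=0$ for $k>m$. If $K=1$ or $F$ is a point mass, a schedule is feasible exactly when the following hold for all $k$ and $t$.
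\begin{itemize}
\item[(F1)] $y_k$ is non-decreasing and $1$-Lipschitz, $y_k(0)=a_k$ and $y_k\le S_k$. For a point mass, also $y_k\ge y_{k+1}$.
\item[(F2)] If $y_{k+K}(t)>0$, then $y_k(t)=S_k$.
\item[(F3)] If $y_k(t)>0$, then $k\le Q(t)$.
\end{itemize}
Indeed, in both cases the completed jobs are $1,\dots,C(t)$. So (F2) says that a job is served only after a server has become free for it, and (F3) says that it is served only after it has arrived.

For a point mass there is nothing to learn about the requirements, and non-anticipativity is just adaptedness. For $K=1$, the schedule is a non-decreasing function of the total effort $Y(t)$ spent since time $0$. Call the list of completions that occur at total effort at most $r$ the {\it record up to $r$}. When phases are observed, the record also lists the phase changes and the initial phase of each job that follows a completion. (It is harmless to reveal that phase before the job arrives, since no effort can be spent in the meantime.) An adapted control is non-anticipative if the following holds: whenever a second realization of the requirements has the same record as a first one, up to the value of $Y(t)$ under the first, the two give the same $Y$ on $[0,t]$.

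\begin{proof}[Proof of Lemma \ref{lem:lattice}]
Conditions (F1) and (F2) are preserved by $\wedge$ and $\vee$. Mark the quantities belonging to $y\wedge y'$ from $(i,a)$ by a superscript $\wedge$, and those belonging to $y\vee y'$ from $(i',a)$ by $\vee$. Since the completed jobs form an initial segment, $C^\wedge=C\wedge C'$ and $C^\vee=C\vee C'$. Hence $M^\wedge=M\vee M'$ and $M^\vee\le M\wedge M'$. As $i\le i'$, \eqref{eq:Q} gives
\[
Q^\wedge=Q\wedge Q',\qquad Q^\vee\ge Q\vee Q' .
\]
This proves (F3) for both new schedules. It also gives $Q^\wedge+Q^\vee\ge Q+Q'$, that is, $L^\wedge+L^\vee\le L+L'$. The sum of the energy costs is unchanged, because $y\wedge y'+y\vee y'=y+y'$. So \eqref{eq:sub} holds on every sample path.

It remains to check non-anticipativity. Adaptedness is clear, so let $K=1$. The record up to $Y(t)\vee Y'(t)$ determines both controls on $[0,t]$, and hence their maximum. For the minimum, suppose that $Y(t)\le Y'(t)$ under the first realization; the other case is symmetric. Let the second realization have the same record up to $Y(t)$. Choose $t'\le t$ with $Y'(t')=Y(t)$. The two realizations give the same $Y$ on $[0,t]$ and the same $Y'$ on $[0,t']$. Under both, $Y'\ge Y(t)\ge Y$ on $[t',t]$. So they give the same $Y\wedge Y'$ on $[0,t]$.
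\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:exist}]
We first show that if admissible controls $y^{(n)}$ converge monotonically to $y$, then $y$ is admissible and
\begin{equation}
\label{eq:lsc}
J_i(y)\le\liminf_n J_i(y^{(n)}).
\end{equation}
Conditions (F1) and (F2) pass to the limit. A job that is complete at time $t$ under infinitely many $y^{(n)}$ is complete under $y$. Hence $C\ge\limsup C^{(n)}$, $M\le\liminf M^{(n)}$ and $Q\ge\limsup Q^{(n)}$. This gives (F3) and $L(T)\le\liminf L^{(n)}(T)$. The total efforts are $K$-Lipschitz and converge pointwise, so their rates converge weak-$*$ and the energy costs converge. Fatou's lemma now gives \eqref{eq:lsc}.

Adaptedness passes to the limit. For $K=1$, the condition on records is immediate if $Y^{(n)}\uparrow Y$. If $Y^{(n)}\downarrow Y$, note that two records that agree up to $Y(t)$ also agree slightly beyond it, since the next event in each occurs at a strictly larger effort. They therefore agree up to $Y^{(n)}(t)$ for large $n$, and the condition follows.

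Let $v^*$ be the infimum of $J_i$, and choose controls with $J_i(y^{(n)})\le v^*+2^{-n}$. Lemma \ref{lem:lattice} with $i'=i$ gives
\begin{equation}
\label{eq:join}
J_i(y\vee y')-v^*\le\big(J_i(y)-v^*\big)+\big(J_i(y')-v^*\big).
\end{equation}
So $J_i(y^{(n)}\vee\cdots\vee y^{(p)})\le v^*+2^{1-n}$ for all $p\ge n$. Let $p\to\infty$ and then $n\to\infty$, using \eqref{eq:lsc} each time. This shows that $\limsup_n y^{(n)}$ is optimal.

By \eqref{eq:join} and \eqref{eq:lsc}, the set of optimal controls is closed under $\vee$ and under increasing limits. The bounded increasing functional $\E\int_0^T\sum_ky_k(t)\,dt$ therefore attains its maximum over this set, at some $y^i$. For any optimal $y$, the control $y\vee y^i$ is optimal as well. By maximality and continuity of paths, $y\vee y^i=y^i$ almost surely.
\end{proof}

\section{Proof of Lemma \ref{lem:two}}
\label{app:two}

\begin{proof}
The number of demands lost at time $s$ equals the number of unfinished jobs. After the batch all $N$ batteries are depleted, so every empty server receives a fresh job. We may draw the requirement $S_b'$ of that job for each server $b$ in advance, and use it under every control. The last demand, if it comes, is lost exactly when there is no completion in $(s,s+\tau]$.

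Under full activation, the servers with unfinished jobs at time $s$ are those with $r_b>s$. Every control leaves these jobs unfinished. If it leaves any other job unfinished, it loses an extra demand at $s$, and it can gain at most one at $s+\tau$. If it does not, then after the batch it has the same jobs on the servers as under full activation, none with a smaller remaining requirement. So full activation loses the fewest demands on every sample path.

Under full activation, server $b$ has no completion in $(s,s+\tau]$ exactly when either $r_b>s+\tau$, or $r_b\le s$ and $S_b'>\tau$. Independence of the $S_b'$ gives \eqref{eq:U}. Finally, let $p\in[0,1]$ be $\varepsilon$ times the product of the factors other than the $b$th. As $r_b$ passes through $[0,s]$, $(s,s+\tau]$ and $(s+\tau,\infty)$, the part of $U$ that depends on $r_b$ takes the values $qp\le1\le1+p$.
\end{proof}

\section{Proof of Theorem \ref{thm:ph}}
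\label{app:ph}

\begin{proof}
Normalize $\pi=1$, and choose $\tau$ so that $g\not\equiv0$ in \eqref{eq:g}. Since $g$ is smooth and $g(0)=0$, there is an $s>0$ with $g(s)g'(s)>0$. Let $\Fb_j$ and $f_j$ be the survival function and the density of the remaining requirement in phase $j$. Put $g_j(v)=\Fb_j(v+\tau)-q\Fb_j(v)$. Then
\[
g=\sum_j\alpha_jg_j,\qquad q>0,\qquad q+g_j(s)>0,\qquad f_j(s)>0 .
\]
The last inequality holds because every phase that can be reached from $j$ has positive probability at time $s$.

{\it The input.} Let the arrival rate be a constant $\eta$. From time $\delta$ onward, take four consecutive periods of lengths
\[
s,\qquad\Lambda/\eta,\qquad\tau,\qquad\varepsilon/\eta .
\]
The price is $\eta$ in the first and third periods. In the second and fourth, it exceeds $\max_j\sum_{\ell\ne j}\nu_{j\ell}$ times the expected total demand after $\delta$. Since $V$ lies between zero and that expected demand, this price exceeds every index, and no job is served in those two periods.

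The function $V(\delta,\cdot)$ does not depend on $\delta$. It is obtained by composing the dynamic-programming operators of the four periods. Each operator is non-expansive in the maximum norm and commutes with the addition of constants.
\begin{itemize}
\item As $\eta\to0$, the first and third operators converge to those with zero price and no demand, by continuous dependence of the finite HJB system on its coefficients.
\item The second is the operator of a Poisson batch with mean $\Lambda$, whatever the value of $\eta$. After subtracting $\Lambda-N$, it converges as $\Lambda\to\infty$ to the operator of a batch of $N$ demands.
\item The fourth gives the cost $\varepsilon\one_{\{i=N\}}+O(\varepsilon^2)$, whatever the values of $\eta$ and $\Lambda$.
\end{itemize}
Up to the $O(\varepsilon^2)$ term, the limiting problem is that of Lemma \ref{lem:two}. The proof of that lemma is pathwise, so it applies when phases are observed. Given $\varepsilon$, choose $\Lambda$ large and then $\eta$ small. In a state $x$ with $i\le K$ jobs in phases $j_1,\dots,j_i$, we obtain
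\begin{equation}
\label{eq:V}
V(\delta,x)=\text{const}+\sum_{b=1}^i\Fb_{j_b}(s)
+\varepsilon q^{K-i}\prod_{b=1}^i\big(q+g_{j_b}(s)\big)+O(\varepsilon^2).
\end{equation}
With $\Fb_0=g_0=0$, the backward equations read $\sum_{\ell\ne j}\nu_{j\ell}(\Fb_\ell-\Fb_j)=\Fb_j'$, and likewise for $g_j$. So the index of the first job is
\begin{equation}
\label{eq:R}
R_{j_1}(\delta,x)=f_{j_1}(s)-\varepsilon q^{K-i}g_{j_1}'(s)\prod_{b=2}^i\big(q+g_{j_b}(s)\big)+O(\varepsilon^2).
\end{equation}
These indices are positive for small $\varepsilon$. On $[0,\delta)$ we use a constant price $e_0>0$. Strict inequalities between $e_0$ and the indices at time $\delta$ persist on $[0,\delta)$ when $\delta$ is small. It is therefore enough to compare the indices \eqref{eq:R}.

(i) Take the index of a lone phase-$j$ job, and subtract its index when a phase-$\ell$ job is also present. The average of this difference with weights $\alpha_j\alpha_\ell$ is
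\[
\varepsilon q^{K-2}g(s)g'(s)+O(\varepsilon^2),
\]
which is positive for small $\varepsilon$. So the difference is positive for some pair with $\alpha_j\alpha_\ell>0$. Choose $e_0$ strictly between the two indices.

(ii) Here $g_1=g$. Let $R(i)$ be the common index of $i$ jobs in phase $1$. For $1\le i<K$ and small $\varepsilon$,
\[
R(i)-R(i+1)=\varepsilon q^{K-i-1}\big(q+g(s)\big)^{i-1}g(s)g'(s)+O(\varepsilon^2)>0 .
\]
Choose $e_0\in(R(k+1),R(k))$.

(iii) Here $\Fb_1(v)=(\ee^{-v}+\ee^{-3v})/2$ and $\Fb_2(v)=\ee^{-v}$. With $c=(\ee^{-\tau}-\ee^{-3\tau})/4>0$,
\[
g_1(v)=c\,(\ee^{-v}-\ee^{-3v}),\qquad g_2(v)=2c\,\ee^{-v}.
\]
Take $s=1/2<(\ln3)/2$. Then $g_2(s)>g_1(s)>0$, $g_1'(s)>0$ and $f_1(s)>f_2(s)$. Choose $e_0$ as in (ii). By \eqref{eq:R}, for small $\varepsilon$ a phase-$1$ job in a state with $i>k$ jobs has index at most $R(i)<e_0$. A phase-$2$ job has index $f_2(s)+O(\varepsilon)$, which is below $e_0=f_1(s)+O(\varepsilon)$.

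{\it Movable jobs.} For $K=N$ the two models are identical. Let $K<N$, and let $F$ be Erlang with phase rate $\nu$. It suffices to show that \eqref{eq:V} is unchanged. In the limiting problem there are at most $K$ jobs before the batch, so moving jobs can matter only in the third period. The objective there is to minimize the probability of no completion.

With time $t$ remaining, put $G_r=\mathbb P\{\mathrm{Poisson}(\nu t)<r\}$, so that $G_0=0$. Let $\psi$ be the product of the $G_r$ over the $K$ most advanced jobs, where $r$ is the number of phases that a job has left. Serving one of these jobs reduces $\psi$ at the expected rate $\nu\psi(1-G_{r-1}/G_r)\ge0$. This rate is non-increasing in $r$, because the Poisson distribution function is log-concave. For any other job, the rate equals that of the $K$th most advanced job if the two are tied, and is zero otherwise. Serving the $K$ most advanced jobs therefore attains the minimum in the HJB equation, and $\psi$ solves that equation. After the batch, the $K$ most advanced jobs can be taken to be those already on the servers. So $\psi$ equals the value when jobs keep their servers, and \eqref{eq:V} holds.
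\end{proof}

\end{document}
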